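# Symmetric Contraction: Near-Optimal Generalization Bounds for Top-K Pairwise Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top-K Pairwise Ranking (TKPR) is a measure for multi-label ranking introduced by Wang et al. (2024), who bound the generalization error of its convex surrogates. For kernel-based models, their bound grows with the square root of the number of labels $C$. Contraction in the $\ell_\infty$ norm avoids this factor, but loses the square root of the number of relevant labels. This paper removes both losses. We prove a contraction inequality for convex losses that are invariant under relabeling. It retains the Euclidean Lipschitz constants, is polylogarithmic in $C$, needs no smoothness, and has no logarithm of the sample size. Up to a universal constant, the resulting TKPR bound is never worse than either earlier bound, and it can be polynomially smaller than both. A lower bound matches it, up to logarithms of $C$ and $K$, for every distribution of the number of relevant labels. A second lower bound shows that some power of $\ln C$ is necessary.

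## 1 Introduction

Tasks such as image tagging ask for a short ranked list of labels drawn from a large vocabulary. To evaluate such lists, Wang et al. (2024) proposed TKPR, which compares each relevant label with the $K$ top-ranked ones. They also proposed learning by minimizing a convex surrogate of TKPR. How the error of this approach scales with the vocabulary decides whether its guarantee is useful on large problems.

Two kinds of bounds are available. The first uses Euclidean Lipschitz constants. It includes the main generalization theorem of Wang et al. (2024, Thm. 4), which splits the $N$ samples by their number $q$ of relevant labels. For kernel-based models, this theorem **pays a factor $\sqrt C$**, and up to $\sqrt K$ more for the splitting. The second kind uses $\ell_\infty$ Lipschitz constants (Lei et al., 2019; L. Wu et al., 2021). It is logarithmic in $C$, but it **pays a factor $\sqrt q$**, since the $\ell_\infty$ constant does not reflect the averaging over labels. This leads to the following question:

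> Can one bound keep **(A)** the Euclidean Lipschitz constants and **(B)** a logarithmic dependence on the number of labels?

For general convex losses the answer is negative (Schliserman and Koren, 2024). The TKPR surrogate, however, is unchanged when the relevant labels are permuted among themselves, and likewise the irrelevant ones. In Sec. 4, we show that this symmetry suffices for both **(A)** and **(B)**. In Sec. 5, we use it to determine the worst-case generalization gap of kernel-based TKPR learning, up to logarithmic factors.

The contributions are as follows:

- **A new contraction inequality.** For symmetric convex losses, the factor $\sqrt C$ is replaced by at most $\ln^3 C$ (Thm. 1).
- **Sharper bounds for TKPR.** For arbitrary models, the cost of splitting is removed (Prop. 2). For kernel-based models, the factor $\sqrt C$ is removed as well (Thm. 2).
- **Lower bounds.** Thm. 2 is optimal up to its logarithmic factor, which cannot be dropped entirely (Thm. 3).

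## 2 Related Work

### 2.1 Vector Contraction

The Euclidean inequality of Maurer (2016) underlies the multi-label bounds of G. Wu et al. (2021) and Wang et al. (2024). Contraction for $\ell_\infty$-Lipschitz losses was developed by Lei et al. (2019) and Foster and Rakhlin (2019). It was applied to multi-label learning by L. Wu et al. (2021) and Zhang and Zhang (2024). Zhang and Zhang (2025) obtain bounds logarithmic in $C$ from smoothness of the base loss. The TKPR surrogate is not smooth even for a smooth base loss, because it selects the largest scores.

Schliserman and Koren (2024) show that $\sqrt C$ is necessary, up to logarithms, for general convex Euclidean-Lipschitz losses on a Frobenius ball around a reference matrix. They ask whether smoothness is needed to do better. Lauer (2019) uses permutation invariance in a different way, to order the components of a model by complexity.

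Sec. 4 gives a condition that yields a polylogarithmic dependence on $C$ without smoothness.

### 2.2 Chaining and Multilevel Estimation

Our proof borrows three tools.

- Chaining with mutual information is due to Asadi et al. (2018). We use noisy channels in the chain, as in Zhou et al. (2022). Liu (2025) shows that such arguments can avoid the logarithmic loss of Dudley's integral.
- Sampling finer corrections with smaller probability comes from multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015). It is also close to precision sampling (Andoni et al., 2011).
- The variational formula for the sum of the $k$ largest entries is classical (Ogryczak and Tamir, 2003).

The new step combines the last two tools into an estimator of any symmetric convex function whose input carries little information.

## 3 Preliminaries

### 3.1 Notations and Settings

Write $[n]=\{1,\dots,n\}$. The letter $c$ denotes a positive universal constant that may change between occurrences. Let $1\le K<C$. A label vector $y\in\{0,1\}^C$ has relevant set $\mathcal P(y)$, of size $q=q(y)$. The $k$-th largest entry of $s\in\mathbb R^C$ is $s_{[k]}$. The TKPR surrogate is

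$$
L(s,y)=\frac1{\alpha(q)K}\sum_{i\in\mathcal P(y)}\ \sum_{k\le K+1}\ell(s_i-s_{[k]}),
$$

where $\alpha$ is one of $\alpha_1=1$, $\alpha_2=q$ and $\alpha_3=q(2K+1-q)/2$. The following assumption is in force throughout.

**Assumption 1.** The function $\ell$ is convex, nonincreasing and $\mu_\ell$-Lipschitz, and $1\le q(y)\le K$ almost surely.

**Remark 1.** Wang et al. also require differentiability and strict decrease. It is enough that the conditions on $\ell$ hold on a closed interval containing all score differences. One can then extend $\ell$ with slope $-\mu_\ell$ to the left and slope $0$ to the right.

Let $\mathcal S=\{(x_n,y_n)\}_{n\le N}$ be an i.i.d. sample. Put $\mathcal R(f)=\mathbb E\,L(f(x),y)$, and let $\hat{\mathcal R}(f)$ be its empirical version. Let $\pi_q=\mathbb P[q(y)=q]$, and let $\hat\pi_q$ be the corresponding frequency in $\mathcal S$. Define

$$
\hat{\mathfrak R}_{\mathcal S}(L\circ\mathcal F)=\frac1N\,\mathbb E\sup_{f\in\mathcal F}\sum_n\epsilon_nL(f(x_n),y_n),\qquad
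\hat{\mathfrak C}_{\mathcal S}(\mathcal F)=\frac1N\,\mathbb E\sup_{f\in\mathcal F}\sum_n\langle\xi_n,f(x_n)\rangle .
$$

Here the $\epsilon_n$ are independent uniform signs. The entries of the $\xi_n$ are independent, and are either all uniform signs or all standard Gaussians.

Given a separable Hilbert space $\mathbb H$ and a feature map with $\|\phi(x)\|\le r$, the kernel-based models are

$$
\mathcal F_{\mathbb H}=\Big\{x\mapsto W\phi(x)=(\langle w_j,\phi(x)\rangle)_{j\le C}\ :\ \|W\|^2:=\sum_j\|w_j\|^2\le\Lambda^2\Big\}.
$$

Their expected generalization gap is $\mathrm{Gap}_N=\mathbb E\sup_{f\in\mathcal F_{\mathbb H}}[\mathcal R(f)-\hat{\mathcal R}(f)]$.

### 3.2 Existing Bounds

If the loss takes values in $[0,M]$, then with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy (Mohri et al., 2012)

$$
\mathcal R(f)\le\hat{\mathcal R}(f)+3M\sqrt{\frac{\ln(2/\delta)}{2N}}+2\,\hat{\mathfrak R}_{\mathcal S}(L\circ\mathcal F).\tag{1}
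$$

To compare bounds on the last term, put

$$
\beta_q=\frac{\sqrt q}{\alpha(q)},\qquad
\mathfrak g(\pi)=\sum_{q\le K}\sqrt{\pi_q}\,\beta_q,\qquad
\mathfrak h(\pi)=\Big(\sum_{q\le K}\pi_q\beta_q^2\Big)^{1/2}.
$$

Note that $\mathfrak h\le\mathfrak g\le\sqrt K\,\mathfrak h$. Assuming that $\hat{\mathfrak C}$ scales as the inverse square root of the sample size, Wang et al. (2024, Thm. 4) obtain the order $\mu_\ell\,\mathfrak g(\hat\pi)\,\hat{\mathfrak C}_{\mathcal S}(\mathcal F)$. For $\mathcal F_{\mathbb H}$, this is

$$
\sqrt C\,\mathfrak g(\hat\pi)\cdot\frac{\mu_\ell\Lambda r}{\sqrt N}.\tag{2}
$$

Applied to $L$, the $\ell_\infty$ method (Lei et al., 2019; L. Wu et al., 2021) gives the order

$$
\max_{q\le K}\frac q{\alpha(q)}\cdot\ln^{p}(NC)\cdot\frac{\mu_\ell\Lambda r}{\sqrt N},\tag{3}
$$

with $p=3/2$ or $p=2$, depending on the statement used.

**Remark 2.** Wang et al. tabulate $\mathfrak g$ by substituting $e^{-\lambda q}$ or $q^{-\lambda}$ for $\pi_q$ without the normalizing constant. Since $\mathfrak g(\pi)\ge\sqrt{\pi_1}\beta_1$, the normalized factor does not vanish as $\lambda\to\infty$. All comparisons below use normalized $\pi$.

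## 4 Symmetric Contraction

This section identifies the structure of the TKPR surrogate and states the inequality that exploits it.

**Definition 1 (Block symmetry).** A function $\psi:\mathbb R^C\to\mathbb R$ is *block-symmetric* if there is a set $P\subseteq[C]$ such that $\psi$ is invariant under every coordinate permutation that maps $P$ to itself.

**Proposition 1.** *The function $L(\cdot,y)$ is convex and block-symmetric. It is $4\mu_\ell\beta_q$-Lipschitz for $\|\cdot\|_2$, and $4\mu_\ell\beta_q\sqrt q$-Lipschitz for $\|\cdot\|_\infty$.*

Prop. 1 is checked in Appendix B.1. The next theorem, proved in Appendix A, applies to all losses of this type.

**Theorem 1 (Symmetric contraction inequality).** *Let $C\ge2$. For $n\le N$, let $\psi_n:\mathbb R^C\to\mathbb R$ be convex and block-symmetric, with blocks that may depend on $n$. Suppose $\psi_n$ is $\mu_n$-Lipschitz for $\|\cdot\|_2$ and $\nu_n$-Lipschitz for $\|\cdot\|_\infty$. Then, for all $v_n\in\mathbb H$, all offsets $o_n\in\mathbb R^C$ and every integer $J\ge1$,*

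$$
\mathbb E\sup_{\|W\|\le\Lambda}\sum_{n}\epsilon_n\psi_n(o_n+Wv_n)\le c\,(J\ln C)^{3/2}\Lambda\Big(\sum_n(\mu_n^2+4^{-J}\nu_n^2)\|v_n\|^2\Big)^{1/2}.
$$

*Proof Sketch.* View the maximizer $W$ as a function of $\epsilon$. At level $m\le J$, reveal each row with probability about $4^{-m}$, after adding noise of size $2^{-m}\sigma$. Every level then carries about as much information as level $0$. These data determine each top-$k$ sum of scores up to a fluctuation of about $\sigma\sqrt k$ and a small bias. A symmetric convex function can be expressed through top-$k$ sums, so $\psi_n$ is recovered with error about $\mu_n\sigma$. A plug-in estimate would only guarantee $\mu_n\sigma\sqrt C$. Chaining over $\sigma$ completes the proof.

**Remark 3.** One can always take $\nu_n=\sqrt C\mu_n$. With $J=\lceil\log_4C\rceil$, the bound becomes $c\,\Lambda\ln^3C\,(\sum_n\mu_n^2\|v_n\|^2)^{1/2}$. Maurer's inequality gives the same expression with $\sqrt C$ in place of $\ln^3C$. The offsets cover balls around a reference matrix, so by Schliserman and Koren (2024) the symmetry assumption cannot be omitted.

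## 5 Generalization Analysis for TKPR

We first treat arbitrary models. We then give the main bound, the lower bounds, and two further applications.

### 5.1 Bounds for Arbitrary Models

The cost of splitting the sample can be avoided by repeating sample points instead. The proof is in Appendix B.2.

**Proposition 2.** *By repeating points of $\mathcal S$, one can form a sequence $\mathcal T$ with $N\le|\mathcal T|\le2N$ such that every class $\mathcal F$ satisfies*

$$
\hat{\mathfrak R}_{\mathcal S}(L\circ\mathcal F)\le12\,\mu_\ell\,\mathfrak h(\hat\pi)\,\hat{\mathfrak C}_{\mathcal T}(\mathcal F).
$$

Thus $\mathfrak h$ replaces $\mathfrak g$ in the theorem of Wang et al. whenever the assumed bound on $\hat{\mathfrak C}$ holds for all input sequences. This is the case in both of their applications.

### 5.2 Sharper Bounds with Symmetric Contraction

For kernel-based models, Prop. 2 still has $\sqrt C$ inside $\hat{\mathfrak C}$. The main theorem, proved in Appendix B.3, removes it. Let $\beta_{\max}=\max_{q\le K}\beta_q$, and define

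$$
\bar q(\pi)=\frac{\sum_q\pi_q\beta_q^2\,q}{\sum_q\pi_q\beta_q^2}\in[1,K],\qquad
\Gamma(\pi)=\big[\ln C\cdot\ln(2\bar q(\pi))\big]^{3/2}.
$$

**Theorem 2.** *Under Asm. 1, the following statements hold.*

*(a) For every sample, the complexity term in (1) satisfies*

$$
\hat{\mathfrak R}_{\mathcal S}(L\circ\mathcal F_{\mathbb H})\le c\,\Gamma(\hat\pi)\,\mathfrak h(\hat\pi)\,\frac{\mu_\ell\Lambda r}{\sqrt N}.
$$

*(b) We have $\mathrm{Gap}_N\le c\,\Gamma(\pi)\,\mathfrak h(\pi)\,\mu_\ell\Lambda r/\sqrt N$.*

*(c) Let $\Delta_0=\mathcal R(0)-\hat{\mathcal R}(0)$. With probability at least $1-\delta$, all $f\in\mathcal F_{\mathbb H}$ satisfy*

$$
\mathcal R(f)\le\hat{\mathcal R}(f)+\Delta_0+c\,\mu_\ell\Lambda r\left[\mathfrak h(\pi)\frac{\Gamma(\pi)+\sqrt{\ln(1/\delta)}}{\sqrt N}+\beta_{\max}\frac{\ln(1/\delta)}N\right].
$$

The term $\Delta_0$ has mean zero and does not depend on $f$. It vanishes for $\alpha=\alpha_2$.

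**Table 1.** Order of the factor multiplying $\mu_\ell\Lambda r/\sqrt N$. The factors $\ln^p(NC)$ and $\Gamma$ are omitted.

| Weight and distribution | Wang et al., (2) | $\ell_\infty$ method, (3) | Thm. 2 and lower bound |
|---|---|---|---|
| $\alpha_1$, $\pi$ uniform | $K\sqrt C$ | $K$ | $\sqrt K$ |
| $\alpha_1$, $\pi_q\propto q^{-2}$ | $\sqrt{KC}$ | $K$ | $\sqrt{\ln K}$ |
| $\alpha_2$, $\pi$ uniform | $\sqrt C$ | $1$ | $\sqrt{(\ln K)/K}$ |
| $\alpha_2$, $\pi_K=1$ | $\sqrt{C/K}$ | $1$ | $1/\sqrt K$ |
| $\alpha_3$, $\pi$ uniform | $\sqrt C/K$ | $1/K$ | $\sqrt{(\ln K)/K^3}$ |

Tab. 1 gives examples. In general, the comparison is as follows:

- **Against (2).** Since $\mathfrak h\le\mathfrak g$ and $\Gamma\le c\ln^3C$, the gain is at least of order $\sqrt C/\ln^3C$, for all $N$ and all three weights.
- **Against (3).** We have $\mathfrak h\ln^{3/2}(2\bar q)\le c\,\mathfrak h\sqrt{\bar q}\le c\max_q q/\alpha(q)$. So the gain is at least of order $\sqrt{\bar q}/\ln^{3/2}(2\bar q)$, and $\ln N$ disappears.
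- **The confidence term.** For $\alpha_1$, the range $M$ in (1) grows linearly in $K$. In part (c), the $N^{-1/2}$ confidence term scales with $\mathfrak h=\sqrt{\mathbb E\,q(y)}$.

### 5.3 Lower Bounds

Let $-\gamma$ be the left derivative of $\ell$ at $0$. For the logistic loss, $\gamma=1/2$ and $\mu_\ell=1$. For the hinge loss, $\gamma=\mu_\ell=1$. The following theorem is proved in Appendix C.

**Theorem 3.** *(a) Let $C\ge2K+1$. Let $\pi$ be any distribution on $[K]$, and let $N\pi_q\ge1$ on its support. There are a feature map and a data distribution with this $\pi$ such that*

$$
\mathrm{Gap}_N\ge\frac14\,\mathfrak h(\pi)\,\frac{\gamma\Lambda r}{\sqrt N}.
$$

*(b) Let $K=1$, so that $\mathfrak h=1$, and let $C\ge66$. There are a sample size $N$, a feature map and a data distribution such that*

$$
\mathrm{Gap}_N\ge c\,(\ln C)^{1/4}\,\frac{\gamma\Lambda r}{\sqrt N}.
$$

By (a), $\mathfrak h(\pi)$ is the correct dependence on the label distribution. By (b), the factor $\Gamma$ cannot be replaced by a constant.

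### 5.4 Practical Bounds for the Ranking Loss and Neural Networks

Wang et al. also bound the ranking surrogate

$$
L_{\rm rank}(s,y)=\frac1{q(C-q)}\sum_{i\in\mathcal P(y)}\sum_{j\notin\mathcal P(y)}\ell(s_i-s_j).
$$

Our improvement carries over to this loss, and to networks with a linear output layer. Both proofs are in Appendix B.4.

**Corollary 1.** *Let $C\ge2K$ and $\alpha=\alpha_2$, so that $\mathfrak h(\pi)^2=\mathbb E[1/q(y)]$. Then Thm. 2 also holds with $L_{\rm rank}$ in place of $L$. If $\ell\ge0$, then $L_{\rm rank}\le L$, so Thm. 2(c) for $L$ bounds the ranking risk as well.*

**Corollary 2.** *Consider a family of feature maps bounded by $r$. Suppose it has a subfamily of size $\mathcal N$ that approximates each member within $r/N$, uniformly in $x$. Then Thm. 2(c) holds for all maps in the family simultaneously, with $\ln(1/\delta)$ replaced by $\ln(e\mathcal N/\delta)$.*

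Here $\mathcal N$ depends only on the backbone. At a fixed Frobenius norm, the width of the output layer enters only through $\Gamma$.

## 6 Conclusion, Limitation, and Future Work

Convexity and label symmetry allow Euclidean contraction with a polylogarithmic dependence on the number of labels. For kernel-based TKPR learning, the worst-case gap is therefore $\mathfrak h(\pi)\Lambda r/\sqrt N$, up to logarithms and constants depending on $\ell$.

The exact power of $\ln C$ remains open: for $K=1$, it lies between $1/4$ and $3/2$. We have not optimized the constants, so the comparisons are of orders of growth. A softmax placed before the loss destroys convexity, and such models are covered by Prop. 2 but not by Thm. 2.

Our results concern surrogate risks. We do not use the consistency claim of Wang et al. (2024, Thm. 3 and its corollary), which needs a restriction on the distribution. To see this, suppose exactly one label is relevant, with conditional probabilities $\eta_i\le1/(K+1)$. Jensen's inequality gives

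$$
\sum_i\frac{\eta_i}{K+1}\sum_{k\le K+1}\ell(s_i-s_{[k]})\ \ge\ \ell\Big(\sum_i\eta_is_i-\frac1{K+1}\sum_{k\le K+1}s_{[k]}\Big)\ \ge\ \ell(0).
$$

So constant scores minimize the surrogate even when the $\eta_i$ differ. A natural next step is to apply Thm. 1 to a consistent symmetric convex surrogate.

## Appendix A The Symmetric Contraction Inequality

Throughout this appendix, the $b_{jm}$ with $1\le m\le J$ are independent Bernoulli variables with means $4^{-m}$. We write $S_k(z)$ for the sum of the $k$ largest entries of $z$, and $u_+=\max\{u,0\}$.

### A.1 Estimating Top-k Sums

For real numbers $z_{jm}$ with $j\in[n]$ and $0\le m\le J$, and for $k\in[n]$, define

$$
\begin{aligned}
G_j(\tau)&=(z_{j0}-\tau)_++\sum_{m=1}^J4^mb_{jm}\big[(z_{jm}-\tau)_+-(z_{j,m-1}-\tau)_+\big],\\
\hat S_k&=\inf_{\tau\in\mathbb R}\Big\{k\tau+\sum_{j\le n}G_j(\tau)\Big\}.
\end{aligned}\tag{4}
$$

The infimum is finite, since the objective is piecewise linear with slope $k-n\le0$ near $-\infty$ and slope $k$ near $+\infty$.

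**Lemma 1.** *Suppose the $z_{jm}$ are deterministic and $0\le z_{jm}-z_{j,m-1}\le2^{-m}d$. Put $z=(z_{jJ})_{j\le n}$. Then, for every $k\le n$,*

$$
\mathbb E\max_{k'\le k}|\hat S_{k'}-S_{k'}(z)|^2\le16\,kJd^2.
$$

*Proof.* Order the indices so that $z_{1J}\ge\dots\ge z_{nJ}$. Let

$$
H_j(\tau)=G_j(\tau)-(z_{jJ}-\tau)_+,\qquad E_k=\sup_\tau\Big|\sum_{j\le k}H_j(\tau)\Big|.
$$

Since $z_{jm}$ is nondecreasing in $m$, every $G_j$ is nonnegative. Hence, for every $\tau$,

$$
k\tau+\sum_{j\le n}G_j(\tau)\ge k\tau+\sum_{j\le k}(z_{jJ}-\tau)_+-E_k\ge S_k(z)-E_k.
$$

At $\tau=z_{kJ}$, we have $G_j(\tau)=0$ for all $j>k$, so the objective is at most $S_k(z)+E_k$. Thus $|\hat S_k-S_k(z)|\le E_k$.

Let $U_{jm}$ be uniform on $[z_{j,m-1},z_{jm}]$ and independent of $b$. Put $X_{jm}=(4^mb_{jm}-1)(z_{jm}-z_{j,m-1})$. Telescoping gives

$$
H_j(\tau)=\mathbb E_U\sum_{m=1}^JX_{jm}\mathbf 1[U_{jm}>\tau].
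$$

The $X_{jm}$ are independent and centered, with variance at most $d^2$. Fix $U$, and list the $kJ$ pairs $(j,m)$ with $j\le k$ by decreasing $U_{jm}$. For each $\tau$, the sum of the $X_{jm}\mathbf 1[U_{jm}>\tau]$ over these pairs is a partial sum along the list. Jensen's inequality and Doob's $L^2$ inequality therefore give $\mathbb EE_k^2\le4kJd^2$.

Finally, the $H_j$ are independent and centered, so $(E_k)_k$ is a nonnegative submartingale. A second use of Doob's inequality proves the claim. ∎

### A.2 Estimating a Symmetric Convex Function

Call a pair $(j,m)$ with $0\le m\le J$ *revealed* if $m=0$, or $b_{jm}=1$, or $b_{j,m+1}=1$. Here $b_{j,J+1}=0$. Each pair is revealed with probability at most $2\cdot4^{-m}$, and (4) uses only revealed pairs.

**Lemma 2.** *Let $1\le J\le C-1$ and $\sigma\ge0$. Let $\psi$ be convex and block-symmetric, $\mu$-Lipschitz for $\|\cdot\|_2$, and $2^J\mu$-Lipschitz for $\|\cdot\|_\infty$. For $s\in\mathbb R^C$, let*

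$$
Y_{jm}=s_j+2^{-m}\sigma g_{jm},
$$

*where the $g_{jm}$ are independent standard Gaussians, independent of $b$. There is a function $\hat\psi$ of $b$ and the revealed $Y_{jm}$, not otherwise depending on $s$, such that*

$$
\mathbb E(\hat\psi-\psi(s))^2\le c\,\mu^2\sigma^2J^2\ln C\qquad\text{for all }s.
$$

*Proof.* If $\sigma=0$, take $\hat\psi=\psi(Y_{\cdot0})$. Now assume $\sigma>0$.

**Step 1: representation by top-$k$ sums.** Let $\psi^*$ be the convex conjugate of $\psi$, and let $\mathcal U=\{\psi^*<\infty\}$. Then $\psi(s)=\sup_{u\in\mathcal U}\{\langle u,s\rangle-\psi^*(u)\}$. By the Lipschitz conditions, every $u\in\mathcal U$ has $\|u\|_2\le\mu$ and $\|u\|_1\le2^J\mu$.

Let $B$ range over the nonempty sets among $P$ and $[C]\setminus P$. By symmetry, we may also maximize over permutations of $s$ within the blocks. By the rearrangement inequality, this replaces $\langle u,s\rangle$ by $\sum_B\sum_k(u_B)_{[k]}(s_B)_{[k]}$.

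Let $a^{B,\pm}$ be the nonincreasing rearrangement of $(\pm u_B)_+$, extended by zeros. Splitting $u$ into its positive and negative parts and summing by parts gives

$$
\psi(s)=\sup_{u\in\mathcal U}\Big\{\sum_{B,\pm}\ \sum_{k\le|B|}\big(a_k^{B,\pm}-a_{k+1}^{B,\pm}\big)S_k(\pm s_B)-\psi^*(u)\Big\}.\tag{5}
$$

**Step 2: the estimator.** Put $\rho=\sqrt{8\ln C}$. For each block $B$ and each sign, apply (4) to

$$
z_{jm}=\pm Y_{jm}-3\rho\sigma2^{-m},\qquad j\in B.
$$

Substitute the resulting $\hat S_k$ for $S_k(\pm s_B)$ in (5), and call the value $\tilde\psi$. Let $\hat\psi$ be the projection of $\tilde\psi$ onto the interval with center $\psi(Y_{\cdot0})$ and radius $\mu\sigma\rho\sqrt C$.

**Step 3: the main event.** Let $\mathcal E=\{\max_{j,m}|g_{jm}|\le\rho\}$, and fix $g\in\mathcal E$. The interval then contains $\psi(s)$, so the projection does not increase the error. By (5), the error is at most a sum of at most four terms, one for each block and sign, of the form

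$$
\sup_a\sum_k(a_k-a_{k+1})\,|\hat S_k-S_k(\pm s_B)|.\tag{6}
$$

Here $a$ ranges over nonnegative nonincreasing sequences supported on $[|B|]$ with $\|a\|_2\le\mu$ and $\|a\|_1\le2^J\mu$.

On $\mathcal E$, we have

$$
2\rho\sigma2^{-m}\le\pm s_j-z_{jm}\le4\rho\sigma2^{-m}.
$$

Hence $0\le z_{jm}-z_{j,m-1}\le6\rho\sigma2^{-m}$, and Lem. 1 applies with $d=6\rho\sigma$. Also, $|S_k(\pm s_B)-S_k(z)|\le4k\rho\sigma2^{-J}$. Since $\sum_k(a_k-a_{k+1})k=\|a\|_1$, replacing $S_k(\pm s_B)$ by $S_k(z)$ changes (6) by at most $4\rho\sigma\mu$.

For $i\ge0$, let $M_i$ be the maximum of $|\hat S_k-S_k(z)|$ over $k\le\min\{2^{i+1},|B|\}$. Lem. 1 gives $\mathbb E_bM_i^2\le32\cdot2^iJd^2$. Monotonicity of $a$ gives $\sum_i2^ia_{2^i}^2\le2\mu^2$ and $a_{2^i}\le2^{J-i}\mu$. Grouping the indices $2^i\le k<2^{i+1}$, we obtain

$$
\sum_k(a_k-a_{k+1})|\hat S_k-S_k(z)|\le\sum_ia_{2^i}M_i\le\sqrt2\,\mu\Big(\sum_{i<2J}2^{-i}M_i^2\Big)^{1/2}+\mu\sum_{i\ge2J}2^{J-i}M_i.
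$$

The right side does not depend on $a$. Its $L^2$ norm with respect to $b$ is at most

$$
8\sqrt2\,\mu Jd+\mu d\sqrt{32J}\sum_{i\ge2J}2^{J-i/2}\le c\,\mu Jd.
$$

Therefore $\mathbb E[(\hat\psi-\psi(s))^2\mathbf 1_{\mathcal E}]\le c\,\mu^2\sigma^2J^2\rho^2$.

**Step 4: the exceptional event.** We have $\mathbb P(\mathcal E^c)\le2C(J+1)e^{-\rho^2/2}\le2C^{-2}$. The projection always ensures

$$
|\hat\psi-\psi(s)|\le\mu\sigma\big(\|g_{\cdot0}\|_2+\rho\sqrt C\big).
$$

Since $\mathbb E\|g_{\cdot0}\|_2^4\le3C^2$, the Cauchy–Schwarz inequality bounds the contribution of $\mathcal E^c$ by $c\,\mu^2\sigma^2\rho^2$. ∎

### A.3 Chaining with Mutual Information

The next lemma is a variant of stochastic chaining (Zhou et al., 2022). We write $I$ for mutual information in nats.

**Lemma 3.** *Let $V\in\mathbb R^N$ be a function of $\epsilon$. Let the messages $(Z_t)_{t\in\mathbb Z}$ be conditionally independent given $\epsilon$. Let $V_t\in\mathbb R^N$ be a function of $Z_t$ that is deterministic for all sufficiently negative $t$. Put $I_t=I(\epsilon;Z_t)$ and $D_t=\mathbb E\|V_t-V\|_2^2$. If both sums below are finite, then*

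$$
\mathbb E\langle\epsilon,V\rangle\le5\Big(\sum_t2^{-t}I_t\Big)^{1/2}\Big(\sum_t2^tD_t\Big)^{1/2}.
$$

*Proof.* For any random element $Z$, Pinsker's inequality and the independence of the signs give

$$
\mathbb E\big\|\mathbb E[\epsilon\mid Z]\big\|_2^2\le2\sum_nI(\epsilon_n;Z)\le2I(\epsilon;Z).
$$

For $Z=(Z_t,Z_{t-1})$, conditional independence gives $I(\epsilon;Z)\le I_t+I_{t-1}$. Conditioning on $Z$ and applying Cauchy–Schwarz yields

$$
\mathbb E\langle\epsilon,V_t-V_{t-1}\rangle\le2\sqrt{(I_t+I_{t-1})(D_t+D_{t-1})}.
$$

The left sides sum to $\mathbb E\langle\epsilon,V\rangle$, because $D_t\to0$ as $t\to\infty$ and $\mathbb E\langle\epsilon,V_t\rangle=0$ for sufficiently negative $t$. Cauchy–Schwarz with weights $2^{-t}$ and $2^t$ gives the claim, with constant $2\sqrt{(3/2)\cdot3}\le5$. ∎

### A.4 Construction of the Chain (Proof of Thm. 1)

**Step 1: reductions.** Replace $\mu_n$ by $(\mu_n^2+4^{-J}\nu_n^2)^{1/2}$. Then $\psi_n$ is $\mu_n$-Lipschitz for $\|\cdot\|_2$ and $2^J\mu_n$-Lipschitz for $\|\cdot\|_\infty$. If $J\ge C$, this stays true with $C-1$ in place of $J$, since $\sqrt C\le2^{C-1}$. So we may assume $J\le C-1$.

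By projecting the rows of $W$, we may also assume that $\mathbb H$ is the span of the $v_n$. Choose a maximizer $W=W(\epsilon)$, and let $V=(\psi_n(o_n+Wv_n))_{n\le N}$. We must bound $\mathbb E\langle\epsilon,V\rangle$.

Use coordinates $W_{ji}$ and $v_{ni}$ in an orthonormal eigenbasis of $\Sigma=\sum_n\mu_n^2v_nv_n^\top$, whose eigenvalues are $\lambda_i$. Define the deterministic numbers

$$
\omega_i=\Big(\mathbb E\sum_jW_{ji}^2\Big)^{1/2},\qquad\theta_i=\omega_i\sqrt{\lambda_i},\qquad\Theta=\sum_i\theta_i.
$$

By Cauchy–Schwarz,

$$
\Theta\le\Lambda\sqrt{\operatorname{tr}\Sigma}=\Lambda\Big(\sum_n\mu_n^2\|v_n\|^2\Big)^{1/2}.\tag{7}
$$

**Step 2: the messages.** For $t\in\mathbb Z$, put

$$
\zeta_{ti}=2^t\theta_i,\qquad A_t=\{i:\zeta_{ti}\ge1\},\qquad\sigma_{ti}^2=\frac{\omega_i^2}{\zeta_{ti}(1+\zeta_{ti}/C)}\quad(i\in A_t).
$$

For each $t$, draw fresh variables $b_{jm}$ and standard Gaussians $g_{jmi}$. The message $Z_t$ consists of $b$ and the numbers

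$$
Z_{jmi}=W_{ji}+2^{-m}\sigma_{ti}g_{jmi},\qquad(j,m)\text{ revealed},\ i\in A_t.
$$

**Step 3: information.** The variables $b$ are independent of $\epsilon$. Given $\epsilon$ and $b$, the transmitted numbers are independent, so their joint information is at most the sum of their individual informations. The capacity bound for the Gaussian channel then gives

$$
\begin{aligned}
I_t&\le\sum_{m=0}^J\sum_{i\in A_t}\sum_{j\le C}2\cdot4^{-m}\cdot\frac12\ln\Big(1+\frac{4^m\,\mathbb EW_{ji}^2}{\sigma_{ti}^2}\Big)\\
&\le(J+1)\sum_{i\in A_t}C\ln\Big(1+\frac{\omega_i^2}{C\sigma_{ti}^2}\Big)\le2(J+1)\sum_{i\in A_t}C\ln\Big(1+\frac{\zeta_{ti}}C\Big).
\end{aligned}
$$

The second inequality uses $\ln(1+4^mu)\le4^m\ln(1+u)$ and Jensen's inequality over $j$. The third uses $1+u(1+u)\le(1+u)^2$.

Fix $i$ with $\theta_i>0$. At most $1+\log_2C$ values of $t$ satisfy $1\le\zeta_{ti}\le C$, and the larger values of $\zeta_{ti}$ grow geometrically. Since $2^{-t}=\theta_i/\zeta_{ti}$ and $\ln(1+u)\le\min\{u,\sqrt u\}$,

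$$
\sum_t2^{-t}I_t\le2(J+1)\sum_i\theta_i\sum_{t:\,\zeta_{ti}\ge1}\min\Big\{1,\sqrt{C/\zeta_{ti}}\Big\}\le c\,J\,\Theta\ln C.\tag{8}
$$

**Step 4: distortion.** Fix $t$. For each $n$, define

$$
s^{(n)}_j=o_{nj}+\sum_{i\in A_t}W_{ji}v_{ni},\qquad(\sigma^{(n)})^2=\sum_{i\in A_t}\sigma_{ti}^2v_{ni}^2.
$$

For each revealed pair, the number $o_{nj}+\sum_{i\in A_t}Z_{jmi}v_{ni}$ can be computed from $Z_t$. Given $\epsilon$, these numbers follow the model of Lem. 2, with vector $s^{(n)}$ and deterministic noise level $\sigma^{(n)}$. Let the $n$-th coordinate of $V_t$ be the resulting estimate of $\psi_n(s^{(n)})$. For sufficiently negative $t$, the set $A_t$ is empty and $V_t=(\psi_n(o_n))_n$ is deterministic.

Since $\Sigma$ is diagonal in our basis,

$$
\sum_n\mu_n^2(\sigma^{(n)})^2=\sum_{i\in A_t}\lambda_i\sigma_{ti}^2,\qquad
\mathbb E\sum_n\mu_n^2\|o_n+Wv_n-s^{(n)}\|_2^2=\sum_{i\notin A_t}\theta_i^2.
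$$

Lem. 2 and the Lipschitz property therefore give

$$
2^tD_t\le c\,J^2\ln C\sum_{i\in A_t}\frac{\theta_i}{1+\zeta_{ti}/C}+2\sum_{i\notin A_t}\theta_i\zeta_{ti}.
$$

For each $i$, the sum of $(1+\zeta_{ti}/C)^{-1}$ over $\{t:\zeta_{ti}\ge1\}$ is at most $3+\log_2C$. The sum of $\zeta_{ti}$ over $\{t:\zeta_{ti}<1\}$ is at most $2$. Hence

$$
\sum_t2^tD_t\le c\,J^2\,\Theta\ln^2C.\tag{9}
$$

Lem. 3 with (8) and (9) gives $\mathbb E\langle\epsilon,V\rangle\le c\,(J\ln C)^{3/2}\Theta$. Together with (7), this proves the theorem. ∎

## Appendix B Upper Bounds for TKPR

### B.1 Structure of the Surrogate (Proof of Prop. 1)

Since $\ell$ is nonincreasing,

$$
L(s,y)=\frac1{\alpha(q)K}\max_{|A|=K+1}\ \sum_{i\in\mathcal P(y)}\sum_{j\in A}\ell(s_i-s_j).
$$

This is convex, and it is block-symmetric with $P=\mathcal P(y)$. Adding a vector $u$ to $s$ changes each double sum by at most

$$
\mu_\ell\Big((K+1)\sum_{i\in\mathcal P(y)}|u_i|+q\sum_{j\in A}|u_j|\Big).
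$$

As $q\le K+1$, this is at most $2\mu_\ell(K+1)\sqrt q\,\|u\|_2$, which is the Euclidean estimate of Wang et al. It is also at most $2\mu_\ell(K+1)q\,\|u\|_\infty$. Now use $K+1\le2K$. ∎

### B.2 Arbitrary Models (Proof of Prop. 2)

Maurer (2016) proves the following. If real functions $a_n$ and vector-valued functions $u_n$ satisfy $|a_n(f)-a_n(f')|\le\|u_n(f)-u_n(f')\|_2$, then

$$
\mathbb E\sup_f\sum_n\epsilon_na_n(f)\le\sqrt2\,\mathbb E\sup_f\sum_n\langle\xi_n,u_n(f)\rangle.
$$

Let $\mathcal T$ contain $m_n=\lceil\beta_{q(y_n)}^2/\mathfrak h(\hat\pi)^2\rceil$ copies of the $n$-th point. Then $N\le|\mathcal T|\le2N$. Take $a_n(f)=L(f(x_n),y_n)$, and let $u_n(f)$ be the concatenation of $m_n$ copies of $4\mu_\ell\mathfrak h(\hat\pi)f(x_n)$. Prop. 1 verifies the hypothesis, so

$$
N\,\hat{\mathfrak R}_{\mathcal S}(L\circ\mathcal F)\le4\sqrt2\,\mu_\ell\,\mathfrak h(\hat\pi)\,|\mathcal T|\,\hat{\mathfrak C}_{\mathcal T}(\mathcal F).
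$$

The claim follows from $8\sqrt2\le12$. ∎

### B.3 Kernel-Based Models (Proof of Thm. 2)

By Thm. 1 and Prop. 1, for every $J\ge1$,

$$
\hat{\mathfrak R}_{\mathcal S}(L\circ\mathcal F_{\mathbb H})\le c\,(J\ln C)^{3/2}\,\frac{\mu_\ell\Lambda r}{\sqrt N}\Big(\sum_q\hat\pi_q\beta_q^2(1+4^{-J}q)\Big)^{1/2}.\tag{10}
$$

For (a), choose $J=\lceil\log_2(2\bar q(\hat\pi))\rceil$. The sum in (10) is then at most $2\mathfrak h(\hat\pi)^2$.

For (b), choose $J=\lceil\log_2(2\bar q(\pi))\rceil$. Taking expectations in (10) and using Jensen's inequality gives

$$
\mathbb E\,\hat{\mathfrak R}_{\mathcal S}(L\circ\mathcal F_{\mathbb H})\le c\,\Gamma(\pi)\,\mathfrak h(\pi)\,\mu_\ell\Lambda r/\sqrt N.\tag{11}
$$

By symmetrization, $\mathrm{Gap}_N$ is at most twice the left side.

For (c), we use Bartlett et al. (2005, Thm. 2.1). If all $g\in\mathcal G$ satisfy $|g|\le B$ and $\mathbb Eg^2\le v$, then with probability at least $1-\delta$,

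$$
\sup_{g\in\mathcal G}\Big(\mathbb Eg-\frac1N\sum_ng(x_n,y_n)\Big)\le4\,\mathbb E\,\hat{\mathfrak R}_{\mathcal S}(\mathcal G)+\sqrt{\frac{2v\ln(1/\delta)}N}+\frac{8B\ln(1/\delta)}{3N}.
$$

Apply this to the functions $L(f(x),y)-L(0,y)$. By Prop. 1, we may take $B=4\mu_\ell\Lambda r\beta_{\max}$ and $\sqrt v=4\mu_\ell\Lambda r\,\mathfrak h(\pi)$. Subtracting a fixed function does not change the Rademacher complexity, so (11) completes the proof. ∎

### B.4 Practical Bounds (Proof of Cor. 1 and Cor. 2)

The loss $L_{\rm rank}(\cdot,y)$ is convex and block-symmetric. Its Euclidean Lipschitz constant is at most $\mu_\ell(q^{-1/2}+(C-q)^{-1/2})\le2\mu_\ell/\sqrt q$. Its $\ell_\infty$ constant is at most $2\mu_\ell$. Thus it satisfies the conclusions of Prop. 1 for $\alpha_2$, which is all that Appendix B.3 uses.

Next, fix a relevant label $i$. Since $C-q\ge K$, the average of $\ell(s_i-s_j)$ over the irrelevant $j$ is at most $K^{-1}\sum_{k\le K}\ell(s_i-s_{[k]})$. For $\ell\ge0$, this gives $L_{\rm rank}\le L$ and proves Cor. 1.

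For Cor. 2, apply Thm. 2(c) to each map in the subfamily, with failure probability $\delta/\mathcal N$. Replacing a map by its approximation changes each loss value by at most $4\mu_\ell\beta_{\max}\Lambda r/N$. The last term of the bound absorbs this change. ∎

## Appendix C Lower Bounds for TKPR

Both constructions use $\ell(-a)\ge\ell(0)+\gamma a$ for $a\ge0$, which follows from convexity.

### C.1 Dependence on the Label Distribution (Proof of Thm. 3(a))

For each $q$ in the support of $\pi$, create $M_q=\lceil2N\pi_q\rceil\le3N\pi_q$ inputs. Give each of them the relevant set $[q]$ and the probability $\pi_q/M_q\le1/(2N)$. Assign orthogonal features of norm $r$ to all inputs.

Given the sample, let $f=0$ on sampled inputs. On an unsampled input of type $q$, let

$$
f(x)=-a_q\mathbf 1_{[q]},\qquad a_q=\frac{\Lambda r\,\beta_q}{\mathfrak h(\pi)\sqrt{3Nq}}.
$$

This function is realized with $\|W\|^2\le r^{-2}\sum_qM_q\,q\,a_q^2\le\Lambda^2$, and $\hat{\mathcal R}(f)=\hat{\mathcal R}(0)$.

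Since $C-q\ge K+1$, the top $K+1$ scores are always zero. So an unsampled input has loss at least $L(0,y)+\gamma a_q\,q/\alpha(q)$. Each input is unsampled with probability at least $1/2$, and $\mathbb E\hat{\mathcal R}(0)=\mathcal R(0)$. Hence

$$
\mathrm{Gap}_N\ge\frac\gamma2\sum_q\pi_q\,a_q\sqrt q\,\beta_q=\frac{\gamma\Lambda r\,\mathfrak h(\pi)}{2\sqrt{3N}}.
$$

Since $2\sqrt3\le4$, the claim follows. ∎

### C.2 Dependence on the Number of Labels (Proof of Thm. 3(b))

We cover many unsampled inputs with few labels. The idea is related to the lower bound of Eisenstat and Angluin (2007) on the VC dimension of unions.

**Step 1: the distribution.** Let $k\ge2$ be the largest integer with $4^{k(k-1)+1}+2\le C$. Then $k\ge c\sqrt{\ln C}$. Put $Q=4^k$, $T=Q^{k-1}\ge16$ and $N=kT$, so that $C\ge4T+2$.

The inputs are the $N$ words in $([Q]\cup\{*\})^k$ with exactly one star, under the uniform distribution. Label $1$ is always the only relevant label.

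A word $v\in[Q]^k$ *covers* the $k$ inputs obtained by starring one of its letters. Each input is covered by exactly $Q$ words. Two distinct words cover at most one common input.

**Step 2: a small cover.** Call $v$ *free* if it covers no sampled input. This has probability $p=(1-1/T)^{kT}\ge1/Q$. Two distinct words are both free with probability at most

$$
\Big(1-\frac{2k-1}N\Big)^N\le p^2\Big(1+\frac1{N-k}\Big)^N\le e^{16/15}p^2\le3p^2.
$$

Keep each free word independently with probability $1/(3Qp)$, and let $\mathcal V$ be the set of kept words. Then, for $v\ne v'$,

$$
\mathbb P[v\in\mathcal V]=\frac1{3Q},\qquad\mathbb P[v,v'\in\mathcal V]\le\frac1{3Q^2}.
$$

By Bonferroni's inequality, each input is covered by $\mathcal V$ with probability at least $1/3-1/6=1/6$.

Also, $\mathbb E|\mathcal V|^2\le T/3+T^2/3\le T^2/2$. Hence $\mathbb E(|\mathcal V|-2T)_+\le\mathbb E|\mathcal V|^2/(8T)\le T/16$. Discard words until at most $2T$ remain. Each discarded word uncovers at most a fraction $1/T$ of the inputs. The expected covered fraction is therefore still at least $1/6-1/16>1/10$, and no sampled input is covered.

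**Step 3: the model.** The kernel

$$
\kappa_0(u,v)=\prod_{i\le k}\frac{1+\mathbf 1[u_i=v_i]}2
$$

on $([Q]\cup\{*\})^k$ is positive semidefinite with unit diagonal. Let $\phi_0$ be its feature map, and put $\phi=\frac r{\sqrt2}(1,\phi_0)$ and $a=\Lambda r/(4\sqrt T)$.

For each remaining word $v$, give two new labels, other than label $1$, the weight $\frac{\sqrt2a}r(-\frac14,\phi_0(v))$. All other labels, of which there are at least two, get weight zero. Then $\|W\|^2\le4T\cdot4a^2/r^2=\Lambda^2$.

The two labels of $v$ have score $a(\kappa_0(v,x)-1/4)$. This equals $a/4$ if $v$ covers $x$, and it is nonpositive otherwise. So uncovered inputs, including all sampled ones, have loss $2\ell(0)$. Covered inputs have loss $2\ell(-a/4)\ge2\ell(0)+\gamma a/2$. Therefore

$$
\mathrm{Gap}_N\ge\frac{\gamma a}{20}=\frac{\gamma\Lambda r\sqrt k}{80\sqrt N}\ge c\,(\ln C)^{1/4}\frac{\gamma\Lambda r}{\sqrt N}.
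$$

This proves the claim. ∎

## References

- Andoni, A., Krauthgamer, R., Onak, K. (2011). Streaming algorithms via precision sampling. *FOCS*.
- Asadi, A. R., Abbe, E., Verdú, S. (2018). Chaining mutual information and tightening generalization bounds. *NeurIPS*.
- Bartlett, P. L., Bousquet, O., Mendelson, S. (2005). Local Rademacher complexities. *Annals of Statistics* 33.
- Eisenstat, D., Angluin, D. (2007). The VC dimension of k-fold union. *Information Processing Letters* 101.
- Foster, D. J., Rakhlin, A. (2019). $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468.
- Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research* 56.
- Lauer, F. (2019). Risk bounds for learning multiple components with permutation-invariant losses. arXiv:1904.07594.
- Lei, Y., Dogan, Ü., Zhou, D.-X., Kloft, M. (2019). Data-dependent generalization bounds for multi-class classification. *IEEE Transactions on Information Theory* 65.
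- Liu, J. (2025). Simple and sharp generalization bounds via lifting. arXiv:2508.18682.
- Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *ALT*.
- Mohri, M., Rostamizadeh, A., Talwalkar, A. (2012). *Foundations of Machine Learning*. MIT Press.
- Ogryczak, W., Tamir, A. (2003). Minimizing the sum of the k largest functions in linear time. *Information Processing Letters* 85.
- Rhee, C.-H., Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research* 63.
- Schliserman, M., Koren, T. (2024). Complexity of vector-valued prediction: From linear models to stochastic convex optimization. arXiv:2412.04274.
- Wang, Z., Xu, Q., Yang, Z., Wen, P., He, Y., Cao, X., Huang, Q. (2024). Top-K pairwise ranking: Bridging the gap among ranking-based measures for multi-label classification. arXiv:2407.06709.
- Wu, G., Li, C., Xu, K., Zhu, J. (2021). Rethinking and reweighting the univariate losses for multi-label ranking: Consistency and generalization. *NeurIPS*.
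- Wu, L., Ledent, A., Lei, Y., Kloft, M. (2021). Fine-grained generalization analysis of vector-valued learning. *AAAI*.
- Zhang, Y.-F., Zhang, M.-L. (2024). Generalization analysis for multi-label learning. *ICML*.
- Zhang, Y.-F., Zhang, M.-L. (2025). Tight and fast bounds for multi-label learning. *ICML*.
- Zhou, R., Tian, C., Liu, T. (2022). Stochastic chaining and strengthened information-theoretic generalization bounds. arXiv:2201.12192.
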